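\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\ack}{\mathrm{ack}}

\title{On the Capacity of Power Controlled Random Access\\ with Two and Four Bits of Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks how much throughput power control can deliver in slotted random access with Poisson arrivals. Throughout, the receiver decodes at most one packet per slot, by capture at a Signal to Interference and Noise Ratio (SINR) threshold $\gamma>1$. Users set their received powers exactly, between one unit (the least decodable power) and $\rho$ units. Feedback is immediate and free of errors.

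First, we let the receiver report the interference in each successful slot, rounded down and truncated at 12 units. This feedback takes four bits. We give a splitting algorithm with three power levels that resolves contention underneath successful packets. If the peak power tolerates $r\geqslant 11$ units of interference, the algorithm is stable at every rate below $1-3^r/(15\,(r+1)!)$, which exceeds $0.99997$. A converse shows that the capacity is $1-r^{-(1+o(1))r}$.

Next, we consider the two bit idle/success/capture/collision feedback with which Gore obtained throughput $0.5518$. If users hear nothing else, the capacity is bounded away from one by an absolute constant, however large $\rho$ is. If the decoded user is also acknowledged individually, the capacity is $1-(2+o(1))\ln\gamma/\ln\rho$ as $\rho\to\infty$, so no algorithm improves on multilevel ALOHA in the leading term. These upper bounds hold for all algorithms and any number of power levels.
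\end{abstract}

\section{Introduction}

\subsection{Random Access with Power Control}

In slotted random access, packets arrive at users who can coordinate only through the feedback of a common receiver. A central scheduler would deliver one packet per slot. On the collision channel with idle/success/collision feedback, the First Come First Serve (FCFS) splitting algorithm delivers $0.487$ \cite{BG}, and no algorithm can deliver more than about $0.568$ \cite{TL}.

A radio receiver can capture a strong packet in the presence of weaker ones. Gore \cite[Chapter 7]{Gore} uses this effect in the Power Controlled FCFS (PCFCFS) algorithm. With two power levels and two bits of feedback per slot, its maximum stable throughput is $0.5518$.

\subsection{Motivation}

The result of \cite{Gore} leaves open how far this approach can go. Can power control make random access nearly as efficient as central scheduling? If so, what peak power does it need?

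The feedback of \cite{Gore} has a distinctive feature. An energy detector reports whether a successful packet was alone, so a successful slot says something about the users who did not succeed. We show that the answers to both questions depend on the resolution of this detector.

\subsection{Overview and Contributions}

Let $\gamma>1$ be the SINR threshold and let $\rho$ be the ratio of the peak received power to the least decodable power. A packet at peak power survives $r=\lfloor(\rho-1)/\gamma\rfloor$ packets at the least power. Table \ref{tab:summary} summarizes our results for the model of Section \ref{sec:model}.

\begin{table}[h]
\centering\small
\begin{tabular}{|l|l|l|l|}\hline
Feedback & $1-{}$capacity & $\rho$ needed for throughput $1-\epsilon$ & Theorem\\ \hline
two bits of \cite{Gore} & $\geqslant\epsilon_0>0$ & none suffices if $\epsilon<\epsilon_0$ & \ref{thm:noack}\\ \hline
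same, with acknowledgments & $(2+o(1))\ln\gamma/\ln\rho$ & $\gamma^{(2+o(1))/\epsilon}$ & \ref{thm:ack}\\ \hline
four bits & $r^{-(1+o(1))r}$ & $(\gamma+o(1))\ln\frac1\epsilon\big/\ln\ln\frac1\epsilon$ & \ref{thm:cps}, \ref{thm:exp}\\ \hline
\end{tabular}
\caption{Capacity for fixed $\gamma$, as $\rho\to\infty$ or $\epsilon\to0$.}
\label{tab:summary}
\end{table}

Thus two additional feedback bits reduce the required peak power from exponential in $1/\epsilon$, at best, to sublogarithmic. In the idealized case where capture never fails, we also show that two power levels and a finite feedback alphabet give capacity exactly one.

Section \ref{sec:review} reviews earlier work and Section \ref{sec:model} defines the model. Section \ref{sec:cps} presents the four bit algorithm and its converse. Section \ref{sec:limits} treats two bit feedback. Its main step is to show that any algorithm with throughput close to one must, in a typical slot, face the same contention as ALOHA. Section \ref{sec:concl} lists open problems.

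\section{A Review of Related Work}
\label{sec:review}

In \cite{Pip}, Pippenger proves by an entropy argument that the collision channel has capacity below one whenever the feedback distinguishes only finitely many multiplicities. He also shows that the capacity is one when every multiplicity is reported, and \cite{RV} gives an explicit construction based on coin weighing. Sharper upper bounds for ternary feedback appear in \cite{Molle}, \cite{TL}. These bounds do not apply under capture. Our proofs of Theorems \ref{thm:exp} and \ref{thm:noack} follow Pippenger in comparing the number of feedback sequences with the probability that a fixed schedule succeeds.

In \cite{Metzner}, Metzner introduces multiple power levels into ALOHA. In \cite{LKZ}, the authors optimize the levels and their probabilities for a single slot. The achievability half of Theorem \ref{thm:ack} is this scheme, and we include its proof only for completeness. In \cite{SC} and \cite{CKS}, the authors analyze particular splitting algorithms under capture. We know of no earlier upper bound that covers all adaptive algorithms with power control over an arbitrary range.

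Stronger receivers can do better by cancelling interference. The tree algorithm of \cite{YG} stores collided signals and attains $0.693$. The algorithm of \cite{Yim} attains $0.793$ with two power levels, a measurement of residual power, and the decoding of two packets in one slot. Our receiver also measures residual power, but it decodes one packet and stores nothing.

In \cite{XC}, the authors resolve contention in control minislots while earlier winners use the data slots. Our algorithm borrows this pipeline. It needs no minislots, since capture lets contention and data share one slot.

Section \ref{sec:limits} uses two standard ideas from information complexity \cite{BJKS}: conditioning on a communication transcript preserves the independence of the inputs, and the entropy of the transcript bounds what it reveals.

\section{System Model}
\label{sec:model}

We use the model of \cite[Chapter 7]{Gore}, with a general peak power and a general detector resolution. The assumptions are as follows.

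\begin{enumerate}
\item Arrivals: Slot $t=1,2,\ldots$ is the interval $[t,t+1)$. Users arrive from time $0$ as a Poisson process of rate $\lambda$, each with one packet. The \emph{label} of a user consists of its arrival time and an independent private random seed. A user may transmit in any slot that begins after its arrival.

\item Power control: A transmitting user chooses its received power in $[1,\rho]$. The unit is the least power that can be decoded without interference, so the noise power is $1/\gamma$.

\item Capture: Let a packet have power $p$, and let $I$ be the total power of the other packets in its slot. The packet is decoded if and only if
\begin{equation}
p\geqslant 1+\gamma I. \label{eq:sinr}
\end{equation}
Since $\gamma>1$, only a strictly strongest packet can be decoded.

\item Feedback: Fix an integer $q\geqslant1$. After each slot, the receiver broadcasts $0$ if the slot was idle, $e$ if it was busy and nothing was decoded, and $s_j$ with $j=\min(\lfloor I\rfloor,q)$ if a packet was decoded under interference $I$. A slot \emph{fails} if its feedback is $0$ or $e$.

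\item Algorithms: An algorithm specifies the power of each user in each slot, with $0$ for silence, as a measurable function of its label and all past feedback. In an \emph{acknowledged} algorithm, the power may also depend on the set of earlier slots in which that user was decoded.
\end{enumerate}

There are $q+3$ feedback symbols. The case $q=1$ is the quaternary feedback $\{0,1,c,e\}$ of \cite{Gore}, with $s_0=1$ and $s_1=c$. The case $q=12$ fits in four bits. Our upper bounds allow decoded users to go on transmitting, but in our algorithms a user leaves as soon as it is decoded.

Let $N_T$ be the number of arrivals in $[0,T)$ and let $D_T$ be the number of distinct packets decoded in slots $1,\ldots,T$. An algorithm is \emph{stable} if $\sup_T E[N_T-D_T]<\infty$. The \emph{capacity} $C_q(\rho)$ is the supremum of the rates that admit a stable algorithm. We define $C_q^{\ack}(\rho)$ in the same way for acknowledged algorithms, so $C_q(\rho)\leqslant C_q^{\ack}(\rho)\leqslant1$. Entropies are in nats and $h$ is the binary entropy function.

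We need two standard facts. The \emph{tree algorithm} \cite{Cap} on an interval of arrival times lets all undelivered users of the interval transmit at power $1$. After a collision, it is applied to each half in turn.

\begin{lemma}\label{lem:tree}
The duration of the tree algorithm does not increase when users are removed. For $n$ users with independent uniform arrival times, its mean is $O(n+1)$. For a Poisson number of such users with mean $n$, its second moment is $O((n+1)^2)$.
\end{lemma}

\begin{proof}
The duration is $1+2\sum_{j\geqslant0}X_j$, where $X_j$ counts the dyadic subintervals of depth $j$ with at least two users. In both cases $E[X_j]\leqslant\min(2^j,n^22^{-j})$. In the Poisson case $X_j$ is binomial, so $\|X_j\|_2\leqslant E[X_j]+\sqrt{E[X_j]}$. Now sum over $j$.
\end{proof}

A \emph{batch procedure} of size $n$ delivers all users of an arrival window whose expected number of users is $n$. It stops after $\tau$ slots, at a time determined by the feedback.

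\begin{lemma}\label{lem:batch}
If a batch procedure of size $n$ has $E[\tau^2]<\infty$, then it yields a stable algorithm for every $\lambda<n/E[\tau]$.
\end{lemma}

\begin{proof}
Cut time into windows of length $d=n/\lambda>E[\tau]$ and serve the completed windows in order. Up to a rounding delay of one slot, this is a D/G/1 queue. The waiting time of a window is independent of its contents and is stochastically smaller than the stationary waiting time $W$. We have $E[W]<\infty$ because $E[\tau^2]<\infty$ \cite{KW}. Let $N$ be the number of users in a window, and take $W$ independent of $(N,\tau)$. Summing over windows bounds the expected backlog at any time by $E[N(2+(W+1+\tau)/d)]<\infty$.
\end{proof}

\section{CarrierProbeSplitting Algorithm}
\label{sec:cps}

Recall that $r=\lfloor(\rho-1)/\gamma\rfloor$. Until Section \ref{sec:opt}, we assume $q\geqslant12$ and $r\geqslant11$.

\subsection{Motivation}

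Suppose that an interval is publicly known to contain exactly one undelivered user. We call this user a \emph{carrier}. If the carrier transmits at power $\rho$ while a few other users transmit at low power, its packet is delivered and the feedback counts the others. Each carrier therefore pays for one splitting step, and splitting produces new carriers. If isolating users takes less than one step per user, the supply of carriers grows and almost no slot is lost.

Plain binary splitting needs about $1.44$ steps per user. We reduce this below one by splitting two small groups in a single step.

\subsection{Description}

A \emph{cell} of depth $0$ is an arrival interval with $3$ users on average. The halves of a cell of depth $j$ are cells of depth $j+1$. The \emph{size} of a cell is its number of users. A \emph{frame} consists of $M$ consecutive cells of depth $0$.

A \emph{probe} is a slot in which the oldest carrier transmits at power $\rho$ and the users of specified cells transmit at power $1$, or at power $3$ where stated. The interference $I$ is then an integer. If $I\leqslant r$, the carrier is delivered. Otherwise the feedback is $e$, the carrier is kept, and $I\geqslant12$. In both cases all users learn $\min(I,12)$.

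\begin{algorithm}[h]
\caption{ResolveFrame}
\label{alg:frame}
\begin{algorithmic}[1]
\STATE probe each of the $M$ cells of depth $0$ separately
\FOR{$j=0,1,\ldots$, as long as some cell of depth $j$ has size at least $2$}
\STATE for each cell of depth $j$ and size at least $12$, probe its two halves separately
\STATE for each cell of depth $j$ and size $4,\ldots,11$, probe its left half
\STATE form as many disjoint couples $(X,Y)$ of cells of depth $j$ as possible, where $X$ has size $2$ or $3$ and $Y$ has size $2$
\STATE for each couple, make one probe with the left half of $X$ at power $3$ and the left half of $Y$ at power $1$
\STATE for each remaining cell of depth $j$ and size $2$ or $3$, probe its left half
\ENDFOR
\STATE declare every user of the frame to be a carrier
\end{algorithmic}
\end{algorithm}

In Line 6 of Algorithm \ref{alg:frame}, the interference is $3x+y\leqslant11$, where $x\leqslant3$ and $y\leqslant2$ are the sizes of the left halves. This determines both $x$ and $y$. Sizes of right halves follow by subtraction. By induction, $\min(\text{size},12)$ becomes known for both halves of every cell of size at least $2$. Hence every user ends in a cell known to have size $1$, which justifies Line 9.

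Algorithm \ref{alg:cps} is the batch procedure. Its window consists of $z=\lceil\sqrt J\,\rceil$ priming cells of depth $0$ followed by $J$ frames, so its size is $n=3(z+JM)$.

\begin{algorithm}[h]
\caption{CarrierProbeSplitting (CPS)}
\label{alg:cps}
\begin{algorithmic}[1]
\FOR[Phase 1]{each priming cell}
\STATE let its left half transmit at power $\rho$ and its right half at power $1$
\STATE if the feedback is $s_1$, declare the user of the right half to be a carrier
\STATE otherwise, run the tree algorithm on the cell
\ENDFOR
\FOR[Phase 2]{each frame}
\STATE run ResolveFrame; if a probe is due and there is no carrier, then \emph{abort}, i.e., run the tree algorithm on the whole window and stop
\ENDFOR
\STATE let the remaining carriers transmit, one per slot \COMMENT{Phase 3}
\end{algorithmic}
\end{algorithm}

In Line 2, feedback $s_1$ occurs exactly when each half contains one user. CPS needs no acknowledgments: a transmitter in a successful slot has been decoded if and only if it used power $\rho$ or the feedback is $s_0$.

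\subsection{Example}

Consider a frame with two cells $X$ and $Y$, whose first probes return $s_3$ and $s_2$. The cells form a couple. Suppose that its probe returns $s_7$. Then the left half of $X$ has two users, and each of the other three halves has one. If the next probe returns $s_1$, the last two users are separated as well. These four slots have delivered four packets and produced five carriers.

\subsection{Throughput Analysis}

Let $Q$ be the number of probes that a frame requires. Let $Z_j$ be a Poisson variable with mean $\mu_j=3\cdot2^{-j}$.

\begin{lemma}\label{lem:probes}
For all sufficiently large $M$, we have $E[Q]<3M$.
\end{lemma}

\begin{proof}
Let $a_j$ and $b_j$ count the cells of depth $j$ with sizes $2$ and $3$. These cells use $\max(b_j,\lceil(a_j+b_j)/2\rceil)$ probes. Since $\mu_j\leqslant3$, we have $\Pr(Z_j=3)\leqslant\Pr(Z_j=2)$. By the law of large numbers, the expected number of these probes, divided by $M$, tends to $2^{j-1}\Pr(Z_j\in\{2,3\})$. It is always at most $2^j\Pr(Z_j\geqslant2)$, which is summable in $j$. Hence
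\[
\lim_{M\to\infty}\frac{E[Q]}{M}=1+\sum_{j\geqslant0}2^jE[w(Z_j)],
\]
where $w(i)$ equals $0$ for $i\leqslant1$, $\frac12$ for $i=2,3$, $1$ for $4\leqslant i\leqslant11$ and $2$ for $i\geqslant12$. Explicitly,
\[
E[w(Z_j)]=1-e^{-\mu_j}\Big(1+\mu_j+\frac{\mu_j^2}{4}+\frac{\mu_j^3}{12}\Big)+\Pr(Z_j\geqslant12).
\]
The terms of the sum for $j=0,1,2,3$ are less than $0.578$, $0.509$, $0.362$ and $0.223$. Since $w(i)\leqslant i(i-1)/4$, the remaining terms total at most $\sum_{j\geqslant4}2^j\mu_j^2/4=9/32$. The limit is therefore less than $2.96$.
\end{proof}

\begin{lemma}\label{lem:fail}
The expected number of failed probes in a frame is at most $M\,3^{r+1}/(15\,(r+1)!)$.
\end{lemma}

\begin{proof}
Probes in Lines 4--7 of Algorithm \ref{alg:frame} have $I\leqslant11$ and succeed. Any other probe involves a single cell, and it fails only if the size of that cell exceeds $r$. No cell is probed twice. Since $r\geqslant11$,
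\[
\sum_{j\geqslant0}2^j\Pr(Z_j>r)\leqslant\frac{3^{r+1}}{(r+1)!}\Big(e^{-3}\sum_{i\geqslant0}\Big(\frac3{13}\Big)^i+\sum_{j\geqslant1}2^{-jr}\Big)<\frac{3^{r+1}}{15\,(r+1)!}.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:cps}
Let $q\geqslant12$ and $r\geqslant11$. For every
\[
\lambda<1-\frac{3^r}{15\,(r+1)!},
\]
there are $M$ and $J$ for which CPS yields a stable algorithm. It uses only the powers $1$, $3$ and $\rho$, and no acknowledgments.
\end{theorem}

\begin{proof}
Fix $M$ as in Lemma \ref{lem:probes} and let $J\to\infty$. Let $U_0$ be the number of carriers after Phase 1. It is binomial with $z$ trials and a fixed positive success probability, so $U_0\to\infty$ in probability.

Let frame $i$ contain $U_i$ users and require $Q_i$ probes. A probe consumes at most one carrier. Hence an abort in frame $j$ implies
\[
U_0+\sum_{1\leqslant i<j}U_i-\sum_{1\leqslant i\leqslant j}Q_i<0.
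\]
The pairs $(U_i,Q_i)$, $i\geqslant1$, are independent and identically distributed, with $E[Q_i]<E[U_i]$. By the strong law of large numbers, the difference of the two sums is almost surely bounded below over all $j\geqslant1$. Thus $\Pr(\text{abort})\to0$.

Phase 1 takes $O(z)$ slots on average. Every later slot before an abort either delivers a packet or is a failed probe. By Lemma \ref{lem:tree} and the Cauchy--Schwarz inequality, the expected time after an abort is $O(n)\sqrt{\Pr(\text{abort})}=o(n)$. Lemma \ref{lem:fail} now gives
\[
E[\tau]\leqslant n\Big(1+\frac{3^r}{15\,(r+1)!}\Big)+o(n).
\]
The number of failed probes is at most the number of cells of size at least $2$, so Lemma \ref{lem:tree} also gives $E[\tau^2]<\infty$. Apply Lemma \ref{lem:batch}.
\end{proof}

A finer detector allows us to dispense with the third power level. We use the coin weighing argument of Erd\H{o}s and R\'enyi \cite{ER}.

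\begin{proposition}\label{prop:two}
There is an absolute constant $q_0$ such that, if $q,r\geqslant q_0$, the rates in Theorem \ref{thm:cps} are achievable with the powers $1$ and $\rho$ only.
\end{proposition}

\begin{proof}
Let $m$ be even and choose a uniformly random $\frac m2\times m$ matrix of zeros and ones. Let $v\in\{-3,\ldots,3\}^m$ have $s\geqslant1$ nonzero entries. By the Erd\H{o}s--Littlewood--Offord inequality \cite{Erd}, a row is orthogonal to $v$ with probability at most $\binom{s}{\lfloor s/2\rfloor}2^{-s}\leqslant\min(\frac12,s^{-1/2})$. Separate the cases $s<4096$ and $s\geqslant4096$. The probability that the kernel contains some such $v$ is at most
\[
(6m+1)^{4096}\,2^{-m/2}+(7/8)^m,
\]
which is less than $1$ for a large $m$. Fix this $m$ and a matrix that is injective on $\{0,1,2,3\}^m$. Put $q_0=\max(3m,12)$.

In ResolveFrame, replace couples by groups of $m$ cells of size $2$ or $3$. For each row of the matrix, probe together the left halves of the cells that the row selects. These probes have $I\leqslant3m$, so they succeed and determine the sizes of all $m$ left halves. Cells of depth $j$ and size $2$ or $3$ now use at most $\min(a_j+b_j,\,(a_j+b_j)/2+m)$ probes. The proofs above apply unchanged.
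\end{proof}

\begin{remark}
Suppose that capture is ideal, i.e., a single packet at power $\rho$ is decoded against any number of packets at power $1$. Then no probe in Proposition \ref{prop:two} fails, and every $\lambda<1$ is achievable. So two power levels and a counter that saturates at a fixed value give capacity exactly one. With one power level, no such counter does \cite{Pip}.
\end{remark}

\subsection{Optimality}
\label{sec:opt}

CPS loses a slot when it probes a new cell with too many users. We now show that no algorithm can avoid losses of this kind.

\begin{theorem}\label{thm:exp}
As $r\to\infty$, we have $1-C_q^{\ack}(\rho)\geqslant r^{-(1+o(1))r}$, uniformly in $q$ and $\gamma$. Consequently, for $q\geqslant12$, both $C_q(\rho)$ and $C_q^{\ack}(\rho)$ equal $1-r^{-(1+o(1))r}$.
\end{theorem}

\begin{proof}
By (\ref{eq:sinr}), a successful slot has at most $r+1$ transmitters. Define
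\[
\psi(m)=-\ln\Pr(\text{Poisson}(m)\leqslant r+1).
\]
Its derivative $\frac{m^{r+1}}{(r+1)!}\big/\sum_{i\leqslant r+1}\frac{m^i}{i!}$ is nonnegative and increasing, so $\psi$ is increasing and convex. Also $\psi(\frac14)<0.03$.

A \emph{pattern} marks each of $T$ slots as idle, collision or success. For a fixed pattern, we simulate the algorithm while exposing the Poisson process of labels gradually. In a slot marked idle or collision, we supply that feedback and expose nothing. In a slot marked success, we expose all unexposed labels that are instructed to transmit. This set is determined by the past, because an unexposed user has never been decoded. Let $m_t$ be its intensity and $n_t$ its number of users. Given the past, $n_t$ is Poisson with mean $m_t$. All transmitters are now known, so we compute the outcome, and we stop if it is not a success. Put $m_t=n_t=0$ in all other slots, including those after stopping.

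The products
\[
\prod_{t\leqslant T}\mathbf 1\{n_t\leqslant r+1\}\,e^{\psi(m_t)}\qquad\text{and}\qquad\prod_{t\leqslant T}2^{n_t}e^{-m_t}
\]
both have mean one. Suppose that the true run has the given pattern and that $D_T\geqslant T/2$. Then the simulation reproduces the run, every $n_t$ is at most $r+1$, and $\sum n_t\geqslant T/2$. If $\sum m_t\geqslant T/4$, the first product is at least $e^{T\psi(1/4)}$ by convexity. Otherwise the second is at least $2^{T/2}e^{-T/4}>e^{T\psi(1/4)}$. So this event has probability at most $2e^{-T\psi(1/4)}$.

Now let the algorithm be stable at rate $\lambda$, and let $1-\lambda<\epsilon<\frac14$. For large $T$, Markov's inequality gives $D_T\geqslant(1-2\epsilon)T$ with probability at least $\frac12$. At most $e^{T(h(2\epsilon)+2\epsilon\ln2)}$ patterns are compatible with this event. Letting $T\to\infty$, we obtain
\[
h(2\epsilon)+2\epsilon\ln2\;\geqslant\;\psi(\tfrac14)\;\geqslant\;\frac{e^{-1/4}}{4^{r+2}\,(r+2)!}.
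\]
The left side is $O(\epsilon\ln(1/\epsilon))$. Stirling's formula gives the first claim, and Theorem \ref{thm:cps} then gives the second.
\end{proof}

\subsection{Numerical Results}

Table \ref{tab:num} evaluates Theorem \ref{thm:cps} at $\gamma=5$, which is about the $7$ dB threshold used in \cite{Gore}. CPS needs roughly $10$ dB more peak power than PCFCFS, and it removes almost all of the remaining loss.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|c|l|}\hline
Algorithm & Feedback bits & $r$ & $\rho$ & Stable throughput\\ \hline
PCFCFS \cite{Gore} & 2 & 1 & 7.8 dB & $0.5518$\\ \hline
CPS & 4 & 11 & 17.5 dB & $1-2.5\times10^{-5}$\\ \hline
CPS & 4 & 15 & 18.8 dB & $1-4.6\times10^{-8}$\\ \hline
CPS & 4 & 20 & 20.0 dB & $1-4.6\times10^{-12}$\\ \hline
\end{tabular}
\caption{Throughput guaranteed by Theorem \ref{thm:cps} for $\gamma=5$.}
\label{tab:num}
\end{table}

\section{Limitations of Quaternary Feedback}
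\label{sec:limits}

Throughout this section, $q=1$.

\subsection{Motivation}

An upper bound must overcome two difficulties. The choice between $s_0$ and $s_1$ could convey one bit in every successful slot. Moreover, (\ref{eq:sinr}) lets an algorithm test weighted sums of the powers against a threshold. The conditional law of the waiting users can therefore be far from Poisson.

We give each user one of $k$ random colors, which the algorithm does not see. In each slot we reveal enough about the colors to determine the outcome while keeping the color classes independent. Naming the color of a newly decoded user requires $\ln k$ nats on average. We show that if this color were often predictable, we could reveal less than that, which is impossible. So in a typical slot many independent classes compete for the highest power, and two of them tie with probability at least about $2\ln\gamma/\ln\rho$.

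\subsection{Messages}

Let $X_1,\ldots,X_k$ be independent random elements. A \emph{box} is an event of the form $\bigcap_i\{X_i\in B_i\}$. A \emph{message} is a discrete random variable whose level sets are boxes. We ignore null sets. Given the value of a message, the $X_i$ remain independent. Hence a message may be followed by a second one, chosen for the conditional law, and the pair is again a message.

Fix an integer $L\geqslant2$ and put
\[
k=L^{2^L},\qquad\omega=\tfrac12\ln L.
\]
We write $c_k$ for constants that depend only on $k$.

\begin{lemma}\label{lem:or}
Let $E_i$ be an event determined by $X_i$, for $i=1,\ldots,k$. There is a message of entropy at most $\ln3+\ln k-\omega$ that determines whether some $E_i$ occurs.
\end{lemma}

\begin{proof}
Order the events by decreasing probability. The message is the first index $G$ for which $E_G$ occurs, with $G=\infty$ if there is none. Separating the cases $G\leqslant k/L$, $k/L<G\leqslant k$ and $G=\infty$ gives
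\[
H(G)\leqslant\ln3+\ln k-\Pr(G\leqslant k/L)\ln L-\Pr(G=\infty)\ln k.
\]
If $\Pr(G\leqslant k/L)\geqslant\frac12$, we are done. Otherwise, by the ordering, each of the $L$ consecutive blocks of $k/L$ events has no occurrence with probability at least $\frac12$. Then $\Pr(G=\infty)\ln k\geqslant2^{-L}\ln k=\ln L$.
\end{proof}

\begin{lemma}\label{lem:sum}
Let $Y_i$ be a real function of $X_i$, and let $\phi=\Pr(\sum_iY_i>\theta)$. There is a message of entropy at most $\ln2+c_k\phi^{1/k}$ that determines whether $\sum_iY_i>\theta$.
\end{lemma}

\begin{proof}
We first give a procedure that works for any $\phi$. Let $y_i$ be a median of $Y_i$ and reveal all the signs of $Y_i-y_i$. If $\sum y_i\leqslant\theta$, the question is settled when all $Y_i\leqslant y_i$. If $\sum y_i>\theta$, it is settled when all $Y_i\geqslant y_i$. So it is settled with probability at least $2^{-k}$. If it is not, repeat with the conditional laws. The expected number of rounds is at most $2^k$, so the entropy is at most $d_k=2^kk\ln3$.

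Put $\eta=2\phi^{1/k}$. If $\eta=0$, no message is needed, and if $\eta\geqslant1$, the procedure above suffices. Otherwise choose $y_i$ with $\Pr(Y_i>y_i)\leqslant\eta\leqslant\Pr(Y_i\geqslant y_i)$. With probability at least $\eta^k>\phi$, all $Y_i\geqslant y_i$. Hence $\sum y_i\leqslant\theta$. Reveal the set $\{i:Y_i>y_i\}$. If it is empty, the question is settled. It is nonempty with probability at most $k\eta$, and in that case we run the procedure above. The entropy is at most $\ln2+k\eta(k\ln2+d_k)$.
\end{proof}

\subsection{Analysis of a Single Slot}

Suppose that $X_i$ determines the powers of the finitely many transmitters of color $i$ in one slot. The \emph{level} of a power $p$ is $\lfloor\log_\gamma p\rfloor+1$. There are
\[
K=\lfloor\log_\gamma\rho\rfloor+1
\]
levels. Let $\Lambda_i$ be the highest level used by color $i$, with $\Lambda_i=0$ if that color is silent. Define
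\begin{align*}
\Lambda&=\max_i\Lambda_i, & A&=\{i:\Lambda_i=\Lambda\}, & f&=\Pr(\text{the slot fails}),\\
g_i(\ell)&=\Pr(\Lambda=\ell,\,A=\{i\}), & g(\ell)&=\sum_ig_i(\ell), & u&=\sum_{\ell=1}^K\max_ig_i(\ell).
\end{align*}
By (\ref{eq:sinr}), the slot fails whenever $|A|\geqslant2$. The quantity $u$ measures how well the color at the top level can be predicted from that level.

Let $i^*$ be a color that is most likely to transmit. The slot fails if all colors are silent, so independence gives
\begin{equation}
\Pr(i^*\text{ is silent})\leqslant f^{1/k}. \label{eq:silent}
\end{equation}
Feedback $s_0$ implies that $A=\{i^*\}$ or that $i^*$ is silent. Therefore
\begin{equation}
\Pr(\text{feedback}\neq s_1)\leqslant f+u+f^{1/k}. \label{eq:s0}
\end{equation}

\begin{lemma}\label{lem:tie}
$\sqrt{f+u}+\sqrt{Kf/2}\geqslant1$.
\end{lemma}

\begin{proof}
For $1\leqslant\ell\leqslant K$, let $f_\ell=\Pr(\Lambda=\ell,\,|A|=2)$ and $b_\ell=g(\ell)-\max_ig_i(\ell)$. For $i\neq j$, independence gives
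\[
g_i(\ell)\,g_j(\ell)=\Pr(\Lambda<\ell)\,\Pr(\Lambda=\ell,\,A=\{i,j\}).
\]
Summing over ordered pairs,
\[
2f_\ell\Pr(\Lambda<\ell)=g(\ell)^2-\sum_ig_i(\ell)^2\geqslant b_\ell^2.
\]
Let $S_\ell=1-\sum_{m>\ell}b_m$. Then $S_K=1$, $S_0=\Pr(|A|\geqslant2)+u\leqslant f+u$, and $S_{\ell-1}\geqslant\Pr(\Lambda<\ell)$. Hence $S_\ell\leqslant S_{\ell-1}+\sqrt{2f_\ell S_{\ell-1}}$, which implies
\[
\sqrt{S_\ell}\leqslant\sqrt{S_{\ell-1}}+\sqrt{f_\ell/2}.
\]
Sum over $\ell$, and use $\sum f_\ell\leqslant f$ and the Cauchy--Schwarz inequality.
\end{proof}

\begin{lemma}\label{lem:msg}
There is a message $\Pi$ that determines the feedback and the color of the decoded user, if any, and satisfies
\[
H(\Pi\mid\Lambda)\leqslant\ln k-\omega u+\ln72+c_kf^{1/k}.
\]
\end{lemma}

\begin{proof}
We construct $\Pi$ in three steps.

\emph{Step 1.} Reveal $\Lambda$, $A$ and whether $i^*$ transmits. This is a message. If $|A|\geqslant2$, stop; the feedback is $0$ if $\Lambda=0$ and $e$ otherwise. For $g(\ell)>0$, let $\pi_\ell(i)=g_i(\ell)/g(\ell)$. Given $\Lambda$, and separating the cases $|A|=1$ and $|A|\geqslant2$, this step has entropy at most
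\[
2\ln2+fk\ln2+\sum_\ell g(\ell)H(\pi_\ell).
\]

\emph{Step 2.} Now $A=\{a\}$. Choose a strongest transmitter of color $a$ and call it the candidate. No other user can be decoded. We determine whether there is any other transmitter. If $a\neq i^*$ and $i^*$ transmits, this is already known. Otherwise we apply Lemma \ref{lem:or}, where $E_i$ is the event that color $i$ has a transmitter other than the candidate. By (\ref{eq:silent}), this step adds entropy at most
\[
\ln3+(\ln k-\omega)\Big(f^{1/k}+\sum_\ell g(\ell)\,\pi_\ell(i^*)\Big).
\]

\emph{Step 3.} Let $p$ be the power of the candidate and let $I$ be its interference. The slot fails if and only if $\gamma I-p>-1$. The left side is a sum of one term for each color, so Lemma \ref{lem:sum} applies. By the concavity of $x^{1/k}$, this step adds entropy at most $\ln2+c_kf^{1/k}$.

The feedback and the decoded color are now determined. Let $\alpha=\pi_\ell(i^*)$ and $\beta=\max_{i\neq i^*}\pi_\ell(i)$. Separating these two colors from the rest gives $H(\pi_\ell)\leqslant\ln3+(1-\alpha-\beta)\ln k$. Since $\omega\leqslant\ln k$,
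\[
H(\pi_\ell)+\alpha(\ln k-\omega)\leqslant\ln3+\ln k-\omega\max_i\pi_\ell(i).
\]
Multiply by $g(\ell)$, sum over $\ell$, and add the remaining terms. The constants total $3\ln2+2\ln3=\ln72$.
\end{proof}

\subsection{Analysis of an Algorithm}

The \emph{loss} of an algorithm over $T$ slots is $\epsilon=1-E[D_T]/T$. For a stable algorithm, it tends to $1-\lambda$.

\begin{proposition}\label{prop:key}
For every $\sigma\in(0,1)$ there is $\epsilon(\sigma)>0$, independent of $\gamma$, $\rho$, $\lambda$ and $T$, with the following property. If an acknowledged algorithm with $q=1$ has loss $\epsilon\leqslant\epsilon(\sigma)$ over $T$ slots, then
\begin{enumerate}
\item the expected number of these slots with feedback other than $s_1$ is at most $\sigma T$, and
\item $\epsilon\geqslant2(1-\sqrt\sigma)^2/K$.
\end{enumerate}
\end{proposition}

\begin{proof}
Choose $L$ so that $\omega\geqslant10/\sigma$. Let $\Phi$ be the set of labels of the users who arrive in $[0,T)$. Color these users independently and uniformly with $k$ colors. The color classes $X_1,\ldots,X_k$ are independent Poisson processes.

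We construct messages $\Pi_1,\ldots,\Pi_T$ inductively. Suppose that $\Pi_{<t}$ determines the feedback and the decoded color in every slot before $t$. Given its value, the powers of color $i$ in slot $t$ are a function of $X_i$ alone. Indeed, we can replay the earlier slots for that color, acknowledging its strongest transmitter whenever the decoded color was $i$. Let $\Pi_t$ be the message of Lemma \ref{lem:msg} under the conditional law given $\Pi_{<t}$. Let $\bar f$ and $\bar u$ be the averages of the corresponding $f$ and $u$ over $\Pi_{<t}$ and over $t$. Then $\bar f\leqslant\epsilon$.

The run of the algorithm is a function of $\Phi$. Given $\Phi$, the colors of the $D_T$ decoded users are independent and uniform, and the messages determine them. The top level $\Lambda^{(t)}$ of slot $t$ is also a function of $\Phi$. Hence
\[
E[D_T]\ln k\leqslant H(\Pi_1,\ldots,\Pi_T\mid\Phi)\leqslant\sum_{t=1}^TH(\Pi_t\mid\Pi_{<t},\Lambda^{(t)}).
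\]
Divide by $T$, and apply Lemma \ref{lem:msg} and Jensen's inequality. We obtain
\[
\omega\bar u\leqslant\ln72+\epsilon\ln k+c_k\epsilon^{1/k}.
\]
Choose $\epsilon(\sigma)$ so small that, for all $\epsilon\leqslant\epsilon(\sigma)$, the right side is at most $5$ and $\epsilon+\epsilon^{1/k}\leqslant\sigma/2$. Then $\bar u\leqslant\sigma/2$. Averaging (\ref{eq:s0}) gives the first claim. Averaging Lemma \ref{lem:tie}, again with Jensen's inequality, gives $\sqrt\sigma+\sqrt{K\epsilon/2}\geqslant1$, which is the second.
\end{proof}

\subsection{Capacity with Acknowledgments}

The matching algorithm is multilevel ALOHA \cite{Metzner}, \cite{LKZ}.

\begin{lemma}\label{lem:aloha}
Fix $\Gamma>\gamma$ and let $m=\lfloor\log_\Gamma\rho\rfloor$. As $\rho\to\infty$, we have $C_1^{\ack}(\rho)\geqslant1-(2+o(1))/m$.
\end{lemma}

\begin{proof}
First consider one slot in which, for $j=2,\ldots,m$, the numbers of users at power $\Gamma^j$ are independent and Poisson with means $x_j=2\ln\frac{j}{j-1}\leqslant\frac2{j-1}$. The probability that no power exceeds $\Gamma^j$ is $(j/m)^2$. So the slot is idle with probability $m^{-2}$, and its highest power is shared with probability at most
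\[
\sum_{j=2}^m\Big(\frac jm\Big)^2\frac{x_j^2}{2}\leqslant\frac{2+o(1)}{m}.
\]

With probability $O(j/m^2)$, the highest power is $\Gamma^j$ and only one user has it. Write $\Gamma=\gamma(1+2\eta)$. For large $j$, this user is decoded unless $I>(1+\eta)\Gamma^{j-1}$. Let $d=\lceil j^{1/3}\rceil$. A failure requires two users at the next $d$ powers, or a total above $\eta\Gamma^{j-1}$ from the still lower powers. The first event has probability $O(d^2/j^2)$. The second has probability $O(\Gamma^{-d})$ by Markov's inequality. These failures contribute $\sum_jO(j^{-1/3}m^{-2})=o(1/m)$. Hence the slot succeeds with probability $s\geqslant1-(2+o(1))/m$.

Now fix $\rho$ and put $x=\sum_jx_j$. A batch of size $n$ is served in rounds $i=0,\ldots,J-1$, where round $i$ has $n_i=\lceil n(1-s/x)^i/x\rceil$ slots. In each round, every unacknowledged user picks a uniform slot and picks power $\Gamma^j$ with probability $x_j/x$.

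Let $n\to\infty$. If round $i$ starts with $(x+o(1))n_i$ users, it delivers $(s+o(1))n_i$ packets with probability tending to one. Indeed, the mean follows from the Poisson limit of the multinomial law, and the variance is $O(n)$ because one user's choices change the count by at most $2$. By induction, the number of users left after $J$ rounds, divided by $n$, tends to $(1-s/x)^J$ in probability, and hence in mean by uniform integrability. Their arrival times are still independent and uniform, and we deliver them by the tree algorithm. By Lemma \ref{lem:tree}, $E[\tau^2]<\infty$ and
\[
E[\tau]\leqslant n/s+O\big(n(1-s/x)^J\big)+o(n).
\]
Taking $J$ large, Lemma \ref{lem:batch} shows that every $\lambda<s$ is achievable.
\end{proof}

\begin{theorem}\label{thm:ack}
For fixed $\gamma>1$, as $\rho\to\infty$,
\[
C_1^{\ack}(\rho)=1-(2+o(1))\frac{\ln\gamma}{\ln\rho}.
\]
\end{theorem}

\begin{proof}
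By Proposition \ref{prop:key}, every stable algorithm satisfies
\[
1-\lambda\geqslant\min\{\epsilon(\sigma),\;2(1-\sqrt\sigma)^2/K\}.
\]
Let $\rho\to\infty$ and then $\sigma\to0$ to obtain the upper bound. For the lower bound, let $\Gamma$ decrease to $\gamma$ in Lemma \ref{lem:aloha}.
\end{proof}

\begin{remark}
Theorem \ref{thm:ack} remains true if the receiver also broadcasts a finite header taken from the decoded packet, such as an identifier. Append the header to $\Pi_t$. The result is still a message, and its entropy given $\Phi$ is unchanged.
\end{remark}

\subsection{Capacity without Acknowledgments}

By Proposition \ref{prop:key}, an algorithm with small loss almost always hears $s_1$. Without acknowledgments, it must therefore follow one of relatively few fixed schedules. We show that a fixed schedule is exponentially unlikely to serve nearly everyone.

A \emph{schedule} assigns a power to every label in each of $T$ slots. In each slot, we rank the labels with positive power by their power, breaking ties by arrival time. The highest ranked user is the \emph{leader} of the slot.

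\begin{lemma}\label{lem:leader}
There is an absolute constant $\kappa>0$ such that the following holds for every $\lambda\geqslant0.998$ and every schedule. The probability that all but at most $T/2000$ of the users arriving in $[0,T)$ lead some slot is at most $3e^{-\kappa T}$.
\end{lemma}

\begin{proof}
Let $\nu$ be the intensity measure of the labels, with total mass $n=\lambda T$. Mark each user independently as red with probability $0.005$ and as blue otherwise. The \emph{blue leader} of a slot is its highest ranked blue transmitter. A slot is \emph{closed} if it has a blue leader who is the blue leader of no other slot, and \emph{open} otherwise.

For a set $O$ of slots, let $V_O$ be the set of labels that, in some slot of $O$, have positive power and outrank every blue transmitter. Let $V$ be $V_O$ for the set of open slots. Consider three events.

\begin{enumerate}
\item \emph{There are fewer than $0.99T$ blue users.} Their number is Poisson with mean at least $0.993T$, so this event has exponentially small probability.

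\item \emph{Some set $O$ with $|O|\leqslant T/40$ has $\nu(V_O)\geqslant n/2$.} Fix $O$. For each of its slots in turn, search the unsearched labels with positive power in decreasing rank, and stop at the first blue user found or when none of these labels remain. The searches cover $V_O$. Given the past, the blue intensity covered by one search is stochastically smaller than an exponential variable of mean one. Hence $E[\exp(0.995\,\nu(V_O)/2)]\leqslant2^{|O|}$. By Markov's inequality and a union bound, the event has probability at most
\[
e^{Th(1/40)}\,2^{T/40}\,e^{-0.995n/4}\leqslant e^{-0.11T}.
\]

\item \emph{$\nu(V)<n/2$, and at most $T/2000$ red users lie outside $V$.} The set $V$ depends only on the blue users. Given these, if $\nu(V)<n/2$, the number of red users outside $V$ is Poisson with mean at least $n/400$. So the event has probability at most $2^{T/2000}e^{-n/800}\leqslant e^{-0.0008T}$.
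\end{enumerate}

Suppose that at most $T/2000$ users lead no slot, and that the first two events do not occur. We show that the third occurs. At least $0.9895T$ distinct users are blue leaders. Their number is at most the number of closed slots plus half the number of open slots. So there are at most $0.021T$ open slots, and $\nu(V)<n/2$.

A red user outside $V$ either leads no slot or leads a closed slot. In the second case, the blue leader of that slot leads no slot at all. Distinct red users give distinct blue users in this way. Hence the number of red users outside $V$ is at most the number of users who lead no slot, which is at most $T/2000$.
\end{proof}

\begin{theorem}\label{thm:noack}
There is an absolute constant $\epsilon_0>0$ such that $C_1(\rho)\leqslant1-\epsilon_0$ for all $\gamma>1$ and all $\rho\geqslant1$.
\end{theorem}

\begin{proof}
Choose $\sigma\in(0,\frac14)$ with $\kappa':=h(2\sigma)+2\sigma\ln3<\kappa$. Put $\epsilon_0=\min\{\epsilon(\sigma),0.002\}$. Suppose that an algorithm without acknowledgments is stable at a rate $\lambda>1-\epsilon_0$, and let $T\to\infty$.

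By Proposition \ref{prop:key} and Markov's inequality, with probability at least $\frac12$ the feedback sequence has at most $2\sigma T$ symbols other than $s_1$. There are at most $e^{\kappa'T}$ such sequences. By stability, $N_T-D_T\leqslant T/2000$ with probability $1-o(1)$.

Each feedback sequence defines a schedule. When that sequence occurs, every decoded user leads a slot of that schedule. Lemma \ref{lem:leader} and a union bound give $\frac12-o(1)\leqslant3e^{(\kappa'-\kappa)T}$, which is false for large $T$.
\end{proof}

\section{Conclusions}
\label{sec:concl}

We have shown that power control can make random access almost lossless at moderate peak power, provided that successful slots report enough about the interference. Four bits of feedback suffice, and CPS attains the optimal exponent of the loss. With the quaternary feedback of \cite{Gore}, throughput close to one is impossible without acknowledgments. With acknowledgments, it requires a peak power that is exponential in the reciprocal of the loss.

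Several questions remain open.

\begin{enumerate}
\item The cases $2\leqslant q\leqslant11$, which include three bit feedback, are not settled. Our two bit bounds concern the feedback of \cite{Gore} and do not cover other ways of choosing two bits.

\item The constant $\epsilon_0$ that our proof gives is extremely small, and our bound on the error term in Theorem \ref{thm:ack} decays very slowly. In particular, we do not determine the capacity at $\rho=1+\gamma$, the peak power of PCFCFS.

\item CPS uses long batches to simplify its analysis, and we have not optimized its delay. A version that keeps its carriers from one batch to the next deserves study.

\item We have assumed exact control of received powers. It would be useful to know how much of the gain survives fading and noise in the energy detector.
\end{enumerate}

\end{document}
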